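# Online Debiasing for Streaming Data with Drifting Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on one coefficient of a high-dimensional linear model when the data arrive as a stream and both the coefficients and the covariate distribution may change. The online debiased lasso of Han, Luo, Lin and Huang (2021) is asymptotically normal for an i.i.d. stream if $s_0s_r\log p=o(\sqrt N)$, where $s_0$ and $s_r$ are the sparsities of the coefficient vector and of a column of the precision matrix. We construct a one-pass estimator for which each sparsity is replaced by the complexity of the corresponding parameter path, and their product is replaced by their minimum. It is asymptotically normal when the smaller complexity is $o(\sqrt N)$, the larger is $o(N)$, and the average score variance stabilizes. It is root-$N$ consistent under the first condition alone. For $s$-sparse paths with total $\ell_1$ variation $V$ and large $p$, it attains the minimax rate
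$$N^{-1/2}+s\log p/N+s^{1/3}(V\log p/N)^{2/3}$$
without knowing $s$ or $V$. In this class, root-$N$ normal inference is possible exactly when $s\log p=o(\sqrt N)$ and $\sqrt s\,V\log p=o(N^{1/4})$.

## 1 Introduction

Data from sensor networks, markets and online platforms accumulate over long periods and often cannot be kept in raw form. Estimates and confidence intervals must then be updated from a summary of the past. The length of the collection period creates a second difficulty, since the relations among the variables rarely stay fixed.

One change can invalidate a pooled analysis. Let $x_{t,1}=a_tx_{t,2}+\epsilon'_t$ and $y_t=a_tx_{t,2}+\epsilon_t$, where $x_{t,2},\epsilon'_t,\epsilon_t$ are independent standard normal and $a_t$ switches from $1$ to $-1$ in mid-stream. The coefficient of $x_{t,1}$ is zero at all times, but its pooled least squares estimate converges to $1/2$.

In this paper we extend online debiasing to such streams and determine how much drift root-$N$ inference can tolerate.

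### 1.1 Related work

The debiased lasso is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) showed that its sparsity requirement cannot be removed for an unknown design. For i.i.d. Gaussian designs, Javanmard and Montanari (2018) and Bellec and Zhang (2022) obtained conditions involving the minimum of the two sparsities. Related forms of doubly robust inference for i.i.d. data appear in Benkeser et al. (2017), Bradic et al. (2019) and van der Laan et al. (2024).

The starting point of this paper is Theorem 1 of Han et al. (2021) on the online debiased lasso (ODL). It assumes i.i.d. sub-Gaussian covariates, a constant coefficient vector, lower bounds on the batch sizes, and $s_0s_r\log p=o(\sqrt N)$. Later work treats generalized linear models (Luo et al., 2023) and reduces storage to $O(p)$ (Han et al., 2024, 2026). Deshpande et al. (2023) and Duan et al. (2024) allow certain adaptive sampling schemes. All of these keep the coefficients constant.

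For time-varying parameters, Chen and He (2018) give pointwise inference under smoothness, and Mies (2023) estimates integrated parameters in fixed dimension by a one-step correction. The usual remainder bound for such a correction is the product of two estimation errors. In our notation this is the geometric mean of the two complexities. We know of no earlier result that attains their minimum under drift.

Our construction borrows several tools:

- the online one-step average (van der Laan and Lendle, 2014);
- fixed-share updates (Herbster and Warmuth, 1998);
- quadratic surrogate losses (van Erven and Koolen, 2016) and the influence function of Catoni (2012);
- the fixed-point idea of defensive forecasting (Vovk et al., 2005);
- randomly shifted grids (Kalai and Vempala, 2005).

The corresponding rates for *prediction* are familiar under sparsity (Gaillard and Wintenberger, 2018) and under bounded variation (Baby and Wang, 2019). Our lower bound adapts the mixtures of Ren et al. (2015) and Cai and Guo (2017).

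### 1.2 Our contributions

- We introduce a coupled online estimator of the coefficient vector and the precision column. Each is tracked using its own score plus and minus half the score of the other. This bounds the debiasing remainder by the smaller of the two complexities, without knowledge of which is smaller.
- We prove asymptotic normality when coefficients jump or drift at unknown times. Six moments suffice, and batch sizes are unrestricted. For constant parameters the conditions become $\min(s_0,s_r)\log p=o(\sqrt N)$ and $\max(s_0,s_r)\log p=o(N)$.
- We prove a lower bound that matches the risk of the estimator, including logarithmic factors. It gives the sharp drift threshold $\sqrt s\,V\log p=o(N^{1/4})$.

Section 2 describes the procedure, Section 3 states its properties, and Section 4 discusses limitations. Proofs are in the appendix.

## 2 Online debiasing under drift

Suppose that $b$ batches with $N=N_b$ observations in total have arrived. We process the observations one at a time, so batch boundaries play no role. Let $(x_t,y_t)\in\mathbb R^p\times\mathbb R$, $p\ge3$, be adapted to a filtration $(\mathcal F_t)$, and write $E_{t-1}=E(\cdot\mid\mathcal F_{t-1})$. The model is
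$$y_t=x_t^\top\beta_t+\epsilon_t,\qquad E_{t-1}(x_t\epsilon_t)=0, \tag{1}$$
where $\beta_t$ is predictable, that is, $\mathcal F_{t-1}$-measurable. Put $\Sigma_t=E_{t-1}(x_tx_t^\top)$ and $\Theta_t=\Sigma_t^{-1}$. The target is
$$\bar\beta_r=\frac1N\sum_{t=1}^N\beta_{t,r},$$
which is the usual coefficient if $\beta_{t,r}$ is constant.

Two paths are unknown: $\theta^{(1)}_t=\beta_t$ and $\theta^{(2)}_t=\Theta_te_r$. Their scores are
$$\psi^{(1)}_t(v)=x_t(y_t-x_t^\top v),\qquad \psi^{(2)}_t(v)=e_r-x_tx_t^\top v,$$
and both satisfy
$$E_{t-1}\psi^{(i)}_t(v)=\Sigma_t(\theta^{(i)}_t-v). \tag{2}$$

We write $i'=3-i$, $\Psi(z)=1+z+z^2/2>0$, and $\Pi_R$ for projection onto the Euclidean ball of radius $R$ centered at zero. The tuning parameters $R,R',\mu,\eta,\varrho$ and the finite grid $\mathcal G$ are given in Section 2.4.

### 2.1 Online coordinatewise tracking

We run four trackers, indexed by $i\in\{1,2\}$ and $\varsigma\in\{+1,-1\}$. Each keeps, for every coordinate $k$, a probability vector $\pi^{i\varsigma}_{t,k}$ on $\mathcal G$. Its forecast at time $t$ is
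$$f^{i\varsigma}_{t,k}=\sum_{v\in\mathcal G}v\,\pi^{i\varsigma}_{t,k}(v),\qquad \tilde f^{i\varsigma}_t=\Pi_{R'}f^{i\varsigma}_t. \tag{3}$$
Section 2.2 combines these forecasts into predictable estimates $\hat\theta^{(1)}_t,\hat\theta^{(2)}_t$. After observing $(x_t,y_t)$, form
$$g^{i\varsigma}_t=\psi^{(i)}_t(\hat\theta^{(i)}_t)+\frac\varsigma2\,\psi^{(i')}_t(\hat\theta^{(i')}_t),\qquad 
\varphi^{i\varsigma}_{t,k}(v)=g^{i\varsigma}_{t,k}(v-\hat\theta^{(i)}_{t,k})-\mu(v-\hat\theta^{(i)}_{t,k})^2 .$$
Omitting the superscripts, the update is
$$\pi^*_{t,k}(v)\propto\pi_{t,k}(v)\,\Psi\{\eta\varphi_{t,k}(v)\},\qquad \pi_{t+1,k}(v)=(1-\varrho)\pi^*_{t,k}(v)+\varrho/|\mathcal G|. \tag{4}$$
It starts from $\pi^*_{0,k}$ equal to the point mass at zero.

### 2.2 Online coupling

Each tracker also has a weight $q^{i\varsigma}_t>0$, with $q_1^{i\varsigma}=1$. Let $Q^{(i)}_t=\sum_\varsigma q^{i\varsigma}_t$. The estimates solve the two equations
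$$\hat\theta^{(i)}_t=\Pi_R\left[\frac1{Q^{(i)}_t}\left\{\sum_\varsigma q^{i\varsigma}_t\tilde f^{i\varsigma}_t+\frac12\sum_\varsigma\varsigma\,q^{i'\varsigma}_t\big(\tilde f^{i'\varsigma}_t-\hat\theta^{(i')}_t\big)\right\}\right],\quad i=1,2. \tag{5}$$
The right side is Lipschitz in $\hat\theta_t^{(i')}$ with constant $Q_t^{(i')}/(2Q_t^{(i)})$. Substituting one equation into the other therefore gives a contraction with constant $1/4$. The solution is unique and predictable, and alternating the equations converges to it geometrically.

With $d^{i\varsigma}_t=\tilde f^{i\varsigma}_t-\hat\theta^{(i)}_t$, the weights are updated by
$$q^{i\varsigma}_{t+1}=q^{i\varsigma}_t\,\Psi(\eta\phi^{i\varsigma}_t),\qquad \phi^{i\varsigma}_t=(g^{i\varsigma}_t)^\top d^{i\varsigma}_t-\frac\mu4\|d^{i\varsigma}_t\|_2^2. \tag{6}$$

### 2.3 Online debiased estimator

Let $\hat\xi_t=(x_t^\top\hat\theta^{(2)}_t)(y_t-x_t^\top\hat\theta^{(1)}_t)$. The estimator and its standard error are
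$$\hat\beta_{\mathrm{on},r}=\frac1N\sum_{t=1}^N\big(\hat\theta^{(1)}_{t,r}+\hat\xi_t\big),\qquad \hat\tau_r=\frac1N\Big(\sum_{t=1}^N\hat\xi_t^2\Big)^{1/2}. \tag{7}$$

### 2.4 Tuning parameters

Let $T\ge N$ be an upper bound on the length of the stream, and put $\ell=\log(pT)$. With $K,\kappa$ as in Assumption 1 below, set
$$R=K^3/\kappa,\quad\Gamma=5K^2R,\quad\mu=\kappa/2,\quad R'=R+4\Gamma/\mu,\quad\eta=\mu/(36\Gamma^2),\quad\varrho=1/(pT).$$
The grid $\mathcal G$ consists of the multiples of $1/\lceil\sqrt T\rceil$ in $[-R-1,R+1]$. No choice depends on sparsity or drift.

### 2.5 Summary

At each time, compute (3) and solve (5). Then read the new observation, update (4), (6) and the sums in (7), and discard the observation.

**Remark 1.** Storage is $O(p\sqrt T)$, compared with $O(p^2)$ for ODL. Each observation takes $O(p\sqrt T)$ operations, plus $O(p)$ per iteration of (5). The theory uses the exact solution of (5).

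## 3 Theoretical properties

**Assumption 1.** For constants $K\ge1\ge\kappa>0$, almost surely for all $t$:

- (A1) $E_{t-1}|v^\top x_t|^6\le K^6$ for all unit vectors $v$.
- (A2) $\Sigma_t\succeq\kappa I$ and $\|\beta_t\|_2\le K$.
- (A3) $E_{t-1}\epsilon_t^6\le K^6$.

For a predictable path $\theta=(\theta_t)_{t\le N}$, with the convention $\theta_0=0$, define the complexity
$$\mathcal C(\theta)=\sum_{k=1}^p\ \min_{N^{-1/2}\le\delta\le1}E\sum_{t=1}^N\left[\ell\min\Big\{1,\frac{|\theta_{t,k}-\theta_{t-1,k}|}\delta\Big\}+\delta\min\{\delta,|\theta_{t,k}|\}\right]. \tag{8}$$
Let $\mathcal C_{\min}$ and $\mathcal C_{\max}$ be the smaller and the larger of $\mathcal C(\theta^{(1)})$ and $\mathcal C(\theta^{(2)})$. Two common forms of drift are covered by the following bounds.

**Proposition 1.**

(a) If at most $H$ pairs $(t,k)$ have $\theta_{t,k}\ne\theta_{t-1,k}$, then $\mathcal C(\theta)\le2H\ell$. A constant $s$-sparse path has $H=s$.

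(b) If $\|\theta_t\|_0\le s$ for all $t$ and $\sum_{t=2}^N\|\theta_t-\theta_{t-1}\|_1\le V\le Ns/\ell$, then
$$\mathcal C(\theta)\le2s\ell+2(Ns)^{1/3}(V\ell)^{2/3}.$$

Write $\xi_t=(x_t^\top\Theta_te_r)\epsilon_t$. In asymptotic statements $N\to\infty$, and everything except $K$ and $\kappa$ may depend on $N$.

**Theorem 1.** *Suppose that Assumption 1 holds and*
$$\mathcal C_{\min}=o(\sqrt N),\qquad \mathcal C_{\max}=o(N). \tag{9}$$
*Suppose also that $N^{-1}\sum_{t\le N}E_{t-1}\xi_t^2=\bar v_N+o_P(1)$ for nonrandom $\bar v_N$ bounded away from zero. Then*
$$(\hat\beta_{\mathrm{on},r}-\bar\beta_r)/\hat\tau_r=W_r+\Delta_r,\qquad W_r=\frac{\sum_{t\le N}\xi_t}{\sqrt{N\bar v_N}}\Rightarrow\mathcal N(0,1),\qquad\Delta_r=o_P(1),$$
*and $N\hat\tau_r^2/\bar v_N\to1$ in probability.*

Thus $\hat\beta_{\mathrm{on},r}\pm\Phi^{-1}(1-\alpha/2)\hat\tau_r$ has asymptotic coverage $1-\alpha$. For independent observations with their natural filtration, the conditional variances are nonrandom, and the variance condition asks only that their average not vanish.

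**Remark 2.** Consider the setting of Han et al. (2021), with bounded sub-Gaussian norm, $s_0,s_r\ge1$ and $T=N$. By Proposition 1(a), condition (9) follows from
$$\min(s_0,s_r)\log p=o(\sqrt N),\qquad \max(s_0,s_r)\log p=o(N).$$
Here $\log p$ may replace $\ell$: the two have the same order if $p>N^{1/4}$, and otherwise (9) is automatic. The variance is $\bar v_N=\sigma_\epsilon^2\Theta_{rr}$, as for the offline debiased lasso.

Their theorem does not bound $\|\beta\|_2$, but under its conditions a bound can be arranged. Fit the lasso to the first $\lceil N/\ell\rceil$ observations. By their Lemma 2, its $\ell_1$ error is $O(s_0\lambda)=o(1)$ with probability at least $1-p^{-4}$. Setting entries below $\lambda$ to zero preserves this order and leaves $O(s_0)$ nonzero entries. For $p\to\infty$, apply Theorem 1 conditionally to the residuals in the rest of the stream, and add back the fitted $r$-th entry.

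**Remark 3.** Let $\log p\asymp\log N$ and $T=N$. Theorem 1 allows $N^{0.4}$ changes in the entries of one path and $N^{0.9}$ in the other, at unknown times and in unknown coordinates. The Cauchy–Schwarz bound on the remainder would require $(\mathcal C_{\min}\mathcal C_{\max})^{1/2}=o(\sqrt N)$, which excludes this case.

Theorem 1 rests on a finite-sample result. Its first bound places no complexity restriction on one of the two paths.

**Theorem 2.** *Under Assumption 1, there is $C=C(K,\kappa)$ such that for every $N\le T$,*
$$E|\hat\beta_{\mathrm{on},r}-\bar\beta_r|\le C\min\{1,\ N^{-1/2}+\mathcal C_{\min}/N\}, \tag{10}$$
$$E\Big|N(\hat\beta_{\mathrm{on},r}-\bar\beta_r)-\sum_{t\le N}\xi_t\Big|\le C\big(1+\mathcal C_{\min}+\mathcal C_{\max}^{1/2}\big). \tag{11}$$

We now turn to sharpness. Call a path *$(s,V)$-regular* if each $\theta_t$ has at most $s$ nonzero entries outside position $r$ and $\sum_{t=2}^N\|\theta_t-\theta_{t-1}\|_1\le V$. Define two classes of streams.

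- $\mathcal P_1$ contains the streams that satisfy Assumption 1 and have at least one regular path.
- $\mathcal P_2\subset\mathcal P_1$ contains those with independent centered Gaussian observations, both paths regular, constant $\beta_{t,r}$, and constant error variance in $[1/2,1]$.

Let $P_0\in\mathcal P_2$ be the stream with i.i.d. $\mathcal N(0,I_{p+1})$ observations, and put
$$L=s\ell+(Ns)^{1/3}(V\ell)^{2/3},\qquad\varepsilon_N=\min\{1,\ N^{-1/2}+L/N\}.$$

**Theorem 3.** *Fix $\nu>0$, $K\ge2$ and $\kappa\le1/2$. Let $T=N$, $1\le s\le N$, $V\ge0$ and $p\ge(Ns)^{1+\nu}$.*

*(a) There are $c,C>0$, depending only on $\nu,K,\kappa$, such that for all large $N$,*
$$c\,\varepsilon_N\le\inf_{\tilde\beta}\sup_{\mathcal P_2}E|\tilde\beta-\bar\beta_r|\le\sup_{\mathcal P_1}E|\hat\beta_{\mathrm{on},r}-\bar\beta_r|\le C\varepsilon_N .$$
*The infimum is over all estimators, including offline ones.*

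*(b) Suppose that $\liminf L/\sqrt N>0$. If statistics $\tilde\beta$ and $\tilde\tau>0$ satisfy $(\tilde\beta-\bar\beta_r)/\tilde\tau\Rightarrow\mathcal N(0,1)$ uniformly over $\mathcal P_2$, then $\sqrt N\tilde\tau\to\infty$ in $P_0$-probability.*

If $L=o(\sqrt N)$, Theorem 1 applies along every sequence in $\mathcal P_2$, and hence uniformly. Root-$N$ normal inference over this class is therefore possible exactly when
$$s\log p=o(\sqrt N)\qquad\text{and}\qquad\sqrt s\,V\log p=o(N^{1/4}).$$

## 4 Discussion

The smaller path complexity plays the role of the product $s_0s_r\log p$ in the theory of ODL. The improvement is obtained with a new estimator, and we make no new claim about ODL itself.

Several limitations remain. The procedure needs the bounds $K,\kappa,T$, its constants are conservative, and we have not studied it numerically. Its storage exceeds the $O(p)$ available for constant coefficients. If $\mathcal C_{\max}$ is of order $N$ or larger, (10) still gives conservative root-$N$ intervals when $\mathcal C_{\min}=O(\sqrt N)$, but we do not prove a normal limit. Finally, Theorem 3 concerns large $p$, and better rates may be possible in lower dimensions.

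## A Appendix

Throughout, $\|\cdot\|$ is the Euclidean norm, sums over $t$ run from $1$ to $N$, and $C$ depends only on $K,\kappa$. Put
$$h^{(i)}_t=\theta^{(i)}_t-\hat\theta^{(i)}_t,\qquad\mathcal B=\sum_t(h^{(1)}_t)^\top\Sigma_th^{(2)}_t .$$
Assumption 1 gives $\|\Sigma_t\|_{\rm op}\le K^2$, $\|\Sigma_t\theta^{(i)}_t\|\le K^3=\kappa R$ and $\|\theta^{(i)}_t\|\le R$. We also use
$$\log\Psi(z)\ge z-z^2/2,\qquad z\in\mathbb R. \tag{12}$$
Indeed, the difference of the two sides vanishes at zero, and its derivative $z(1+z/2+z^2/2)/\Psi(z)$ has the sign of $z$.

Lemmas 1–5 lead to Theorems 1 and 2. We omit the superscripts $i,\varsigma$ when they are fixed.

**Lemma 1.** *For every predictable vector $a$ and every predictable $v\in\mathcal G$,*
$$E_{t-1}(a^\top g_t)^2\le\Gamma^2\|a\|^2,\qquad E_{t-1}\varphi_{t,k}(v)^2\le9\Gamma^2(v-\hat\theta_{t,k})^2,\qquad E_{t-1}\phi_t^2\le9\Gamma^2\|d_t\|^2.$$

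*Proof.* Let $\|a\|=1$. By Cauchy–Schwarz and Minkowski, the conditional $L^2$ norm of $a^\top\psi^{(1)}_t(\hat\theta^{(1)}_t)$ is at most $K(K+2RK)\le3K^2R$. That of $a^\top\psi^{(2)}_t(\hat\theta^{(2)}_t)$ is at most $1+K^2R\le3K^2R$. This proves the first bound.

The second follows because $\mu|v-\hat\theta_{t,k}|\le3\mu R\le\Gamma$. The third follows because $(\mu/4)\|d_t\|\le(\mu/4)(R+R')\le2\Gamma$. ∎

The next lemma is where the coupling equations are used.

**Lemma 2.** *We have $E\sum_{i,\varsigma}q^{i\varsigma}_{N+1}\le4$.*

*Proof.* Since $9\Gamma^2\eta=\mu/4$, Lemma 1 gives
$$E_{t-1}\Psi(\eta\phi_t)\le1+\eta(E_{t-1}g_t)^\top d_t .$$
Define
$$F_i=\sum_\varsigma q^{i\varsigma}_td^{i\varsigma}_t+\frac12\sum_\varsigma\varsigma\,q^{i'\varsigma}_td^{i'\varsigma}_t .$$
Collecting the coefficients of the two scores and using (2),
$$\sum_{i,\varsigma}q^{i\varsigma}_t(E_{t-1}g^{i\varsigma}_t)^\top d^{i\varsigma}_t=\sum_iF_i^\top\Sigma_th^{(i)}_t. \tag{13}$$
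Equation (5) reads $\hat\theta^{(i)}_t=\Pi_R(\hat\theta^{(i)}_t+F_i/Q^{(i)}_t)$. So either $F_i=0$, or $\|\hat\theta^{(i)}_t\|=R$ and $F_i$ is a positive multiple of $\hat\theta^{(i)}_t$. In the second case,
$$(\hat\theta^{(i)}_t)^\top\Sigma_th^{(i)}_t\le R\|\Sigma_t\theta^{(i)}_t\|-\kappa R^2\le0 .$$
Thus (13) is nonpositive, and the sum of the four weights is a nonnegative supermartingale starting at $4$. ∎

**Lemma 3.** *Fix a tracker and a coordinate $k$. For every sequence $u_0=0,u_1,\dots,u_N$ in $\mathcal G$ with $J$ changes of value,*
$$\sum_t\varphi_{t,k}(u_t)\le\sum_t\sum_v\pi_{t,k}(v)\varphi_{t,k}(v)+\frac\eta2\sum_t\Big\{\varphi_{t,k}(u_t)^2+\sum_v\pi_{t,k}(v)\varphi_{t,k}(v)^2\Big\}+\frac{C\ell J+2/p}\eta .$$

*Proof.* Drop the index $k$ and put $Z_t=\sum_v\pi_t(v)\Psi\{\eta\varphi_t(v)\}$. By (4), the ratio $\pi_t(u_t)/\pi^*_{t-1}(u_{t-1})$ is at least $1-\varrho$ if $u_t=u_{t-1}$, and at least $\varrho/|\mathcal G|$ otherwise. Since $\pi^*_0(u_0)=1$,
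$$1\ge\pi^*_N(u_N)\ge(1-\varrho)^N(\varrho/|\mathcal G|)^J\prod_t\frac{\Psi\{\eta\varphi_t(u_t)\}}{Z_t}.$$
Take logarithms. Then use (12), $\log Z_t\le Z_t-1$, $-N\log(1-\varrho)\le2/p$ and $\log(|\mathcal G|/\varrho)\le C\ell$. ∎

Comparing with a deterministic approximation of the true path would leave a first-order error in $\mathcal B$. Unbiased rounding removes it.

**Lemma 4.** *Let $U$ be uniform on $[0,1)$. For real $a$ and $\delta>0$, put $u(a)=\delta\lfloor a/\delta+U\rfloor$. Then $u(0)=0$ and*
$$E_Uu(a)=a,\qquad\operatorname{Var}_Uu(a)\le\delta\min\{\delta,|a|\},\qquad P_U\{u(a)\ne u(a')\}\le\min\{1,|a-a'|/\delta\}.$$

*Proof.* Let $z$ be the fractional part of $a/\delta$. Then $u(a)/\delta$ is $\lfloor a/\delta\rfloor$ plus a Bernoulli$(z)$ variable. This gives the mean, and the variance is $\delta^2z(1-z)\le\delta\operatorname{dist}(a,\delta\mathbb Z)$. Finally, $u$ is nondecreasing in $a$, so $E_U|u(a)-u(a')|=|a-a'|$, while every nonzero difference is at least $\delta$. ∎

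The following lemma is the main step.

**Lemma 5.** *For each $i\in\{1,2\}$,*
$$E\sum_t\|h^{(i)}_t\|^2+E|\mathcal B|\le C\{1+\mathcal C(\theta^{(i)})\}.$$

*Proof.* Fix $i$ and $\varsigma$. For each $k$, take a minimizer in (8) and round it up to a multiple $\delta_k$ of $1/\lceil\sqrt T\rceil$. Then $\delta_k\le1$, and the $k$-th term of (8) increases by a factor of at most $4$.

Let $u_{t,k}$ be the rounding of $\theta_{t,k}$ from Lemma 4 with step $\delta_k$, using the same $U$ for all $t$. For each value of $U$, this is a predictable sequence in $\mathcal G$. Define
$$\omega_t=\sum_k\operatorname{Var}_Uu_{t,k},\qquad D_t=\sum_kE_U(u_{t,k}-\hat\theta_{t,k})^2=\|h_t\|^2+\omega_t,$$
$$A_t=\sum_k\sum_v\pi_{t,k}(v)(v-\hat\theta_{t,k})^2 .$$
By Jensen's inequality and the properties of projection,
$$A_t\ge\|f_t-\hat\theta_t\|^2\ge\max\{\|d_t\|^2,\|f_t-\tilde f_t\|^2\}. \tag{14}$$

*Step 1: the trackers.* Lemma 3 holds pathwise. Apply it to $(u_{t,k})_t$, integrate over $U$, and sum over $k$. Lemma 4 gives
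$$\sum_t(g_t^\top h_t-\mu D_t)\le\sum_t\{g_t^\top(f_t-\hat\theta_t)-\mu A_t\}+\mathcal N_1+\Lambda/\eta, \tag{15}$$
where
$$\Lambda=2+C\ell\sum_{t,k}\min\{1,|\theta_{t,k}-\theta_{t-1,k}|/\delta_k\}$$
and $\mathcal N_1\ge0$ collects the squared terms. Lemma 1 and $9\Gamma^2\eta=\mu/4$ show that $E\mathcal N_1\le(\mu/8)E\sum_t(A_t+D_t)$.

*Step 2: the weights.* By (6), (12), (14) and $\log q\le q$,
$$\sum_tg_t^\top d_t\le\frac\mu4\sum_tA_t+\mathcal N_2+q_{N+1}/\eta,\qquad\mathcal N_2=\frac\eta2\sum_t\phi_t^2. \tag{16}$$
By Lemma 1 and (14), $E\mathcal N_2\le(\mu/8)E\sum_tA_t$.

*Step 3: conditional means.* If $f_t\ne\tilde f_t$, then $\|f_t-\hat\theta_t\|\ge R'-R=4\Gamma/\mu$. Hence, in all cases,
$$(E_{t-1}g_t)^\top(f_t-\tilde f_t)\le\Gamma\|f_t-\tilde f_t\|\le\frac\mu4A_t. \tag{17}$$
By (2) and $\Sigma_t\succeq2\mu I$,
$$(E_{t-1}g_t)^\top h_t\ge2\mu(D_t-\omega_t)+\frac\varsigma2(h^{(1)}_t)^\top\Sigma_th^{(2)}_t. \tag{18}$$

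*Step 4: combination.* Write $f_t-\hat\theta_t=d_t+(f_t-\tilde f_t)$ in (15), and insert (16)–(18). This gives
$$\frac\varsigma2\mathcal B+\frac\mu2\mathcal Q^\varsigma\le\mathcal M^\varsigma+\mathcal N^\varsigma+\mathcal Y^\varsigma, \tag{19}$$
where
$$\mathcal Q^\varsigma=\sum_t(A_t+D_t),\qquad\mathcal M^\varsigma=\sum_t(g_t-E_{t-1}g_t)^\top(f_t-\tilde f_t-h_t),$$
$$\mathcal N^\varsigma=\mathcal N_1+\mathcal N_2,\qquad\mathcal Y^\varsigma=2\mu\sum_t\omega_t+(\Lambda+q_{N+1})/\eta .$$
For fixed $N$ and $p$, the variables $\mathcal B$ and $\mathcal Q^\varsigma$ are bounded. The terms on the right satisfy:

- $E\mathcal M^\varsigma=0$ and $E(\mathcal M^\varsigma)^2\le2\Gamma^2E\mathcal Q^\varsigma$, by Lemma 1 and (14);
- $\mathcal N^\varsigma\ge0$ and $E\mathcal N^\varsigma\le(\mu/4)E\mathcal Q^\varsigma$;
- $\mathcal Y^\varsigma\ge0$ and $E\mathcal Y^\varsigma\le C\{1+\mathcal C(\theta^{(i)})\}$, by Lemmas 2 and 4 and the choice of $\delta_k$.

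Add (19) over the two signs, so that $\mathcal B$ cancels, and take expectations. We obtain
$$E(\mathcal Q^++\mathcal Q^-)\le C\{1+\mathcal C(\theta^{(i)})\},$$
which bounds $E\sum_t\|h_t\|^2$. Moreover, (19) holds pathwise for both signs, so
$$|\mathcal B|\le2\sum_\varsigma(|\mathcal M^\varsigma|+\mathcal N^\varsigma+\mathcal Y^\varsigma).$$
Taking expectations and using the three bounds above completes the proof. ∎

**Proof of Proposition 1.** For (a), take $\delta=N^{-1/2}$. The first terms in (8) total at most $H\ell$. At most $H$ coordinates are ever nonzero, so the second terms total at most $H\le H\ell$.

For (b), a common value of $\delta$ gives $\mathcal C(\theta)\le s\ell+V\ell/\delta+Ns\delta^2$. Take $\delta=\max\{N^{-1/2},(V\ell/(Ns))^{1/3}\}\le1$. ∎

**Proof of Theorem 2.** By (2), $E_{t-1}\hat\xi_t=(\hat\theta^{(2)}_t)^\top\Sigma_th^{(1)}_t$. Also,
$$\beta_{t,r}-\hat\theta^{(1)}_{t,r}=e_r^\top h^{(1)}_t=(\theta^{(2)}_t)^\top\Sigma_th^{(1)}_t .$$
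Therefore
$$N(\hat\beta_{\mathrm{on},r}-\bar\beta_r)=\sum_t(\hat\xi_t-E_{t-1}\hat\xi_t)-\mathcal B. \tag{20}$$
Lemma 5, applied to the path of smaller complexity, gives $E|\mathcal B|\le C(1+\mathcal C_{\min})$. We also have $|\mathcal B|\le CN$ and $E_{t-1}\hat\xi_t^2\le C$. Orthogonality of martingale differences now proves (10).

Next,
$$\hat\xi_t-\xi_t=(x_t^\top\hat\theta^{(2)}_t)(x_t^\top h^{(1)}_t)-(x_t^\top h^{(2)}_t)\epsilon_t .$$
Assumption 1 and Lemma 5 imply
$$E\sum_t(\hat\xi_t-\xi_t)^2\le CE\sum_t\big(\|h^{(1)}_t\|^2+\|h^{(2)}_t\|^2\big)\le C(1+\mathcal C_{\max}). \tag{21}$$
Since $E_{t-1}\xi_t=0$, the martingale $\sum_t(\hat\xi_t-E_{t-1}\hat\xi_t-\xi_t)$ has second moment bounded by (21). With (20), this proves (11). ∎

**Proof of Theorem 1.** We use two standard facts about martingale differences $X_t$.

- If $\sum_tE_{t-1}X_t^2\to1$ in probability and $\sum_tE|X_t|^3\to0$, then $\sum_tX_t\Rightarrow\mathcal N(0,1)$ (Hall and Heyde, 1980, Section 3.2).
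- $E|\sum_tX_t|^{3/2}\le2\sum_tE|X_t|^{3/2}$ (von Bahr and Esseen, 1965).

Cauchy–Schwarz gives $E_{t-1}|\xi_t|^3\le(RK^2)^3$. The first fact then yields $W_r\Rightarrow\mathcal N(0,1)$. The second, applied to $\xi_t^2-E_{t-1}\xi_t^2$, yields $N^{-1}\sum_t\xi_t^2=\bar v_N+o_P(1)$.

By (21), (9) and the triangle inequality,
$$\sqrt N\hat\tau_r=\Big(N^{-1}\sum_t\xi_t^2\Big)^{1/2}+o_P(1).$$
Hence $N\hat\tau_r^2/\bar v_N\to1$ in probability. The right side of (11) is $o(\sqrt N)$ by (9), which gives $\Delta_r=o_P(1)$. ∎

The last lemma constructs drifting streams that cannot be distinguished from $P_0$.

**Lemma 6.** *Under the conditions of Theorem 3, for large $N$ there is a mixture $\bar P$ of streams in $\mathcal P_2$, all with the same value $\bar\beta_r=-a$, such that*
$$a\ge c\min\{1,L/N\},\qquad\mathrm{TV}(\bar P,P_0)\to0 .$$
*The constant $c$ and the rate of convergence depend only on $\nu$.*

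*Proof.* Let $c_0=\nu/\{32(1+\nu)\}$, and set
$$m_V=\Big(\frac{NV^2}{s^2\ell}\Big)^{1/3},\qquad m=\max\Big\{1,\Big\lfloor\min\Big(m_V,\frac N{s\ell}\Big)\Big\rfloor\Big\},$$
$$\rho^2=c_0\min\{m\ell/N,\,1/s\},\qquad w=s\rho^2\le1/32 .$$
Since $sm_V\ell=(Ns)^{1/3}(V\ell)^{2/3}$, we have $w\ge(c_0/4)\min\{1,L/N\}$. Also $sm\le N$.

*The streams.* Split time into $m$ consecutive blocks of length at most $2N/m$. Take $s$ disjoint groups of coordinates other than $r$, each of size $n=\lfloor(p-1)/s\rfloor\ge p/(4s)$. Independently for each block, form a set $S$ by choosing one coordinate uniformly from each group.

Within the block, let $(x_{t,r},y_t,x_{t,-r})$ be i.i.d. $\mathcal N(0,I+B_S)$. The only nonzero entries of the symmetric matrix $B_S$ are
$$\operatorname{Cov}(x_{t,r},x_{t,k})=\operatorname{Cov}(y_t,x_{t,k})=\rho,\qquad k\in S .$$
Then $\|B_S\|_{\rm op}=\sqrt{2w}\le1/4$. Multiplication by $\Sigma_t$ verifies that
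$$\beta_t=\frac{\rho\mathbf 1_S-we_r}{1-w},\qquad\Theta_te_r=\frac{e_r-\rho\mathbf 1_S}{1-w},\qquad\operatorname{Var}\epsilon_t=\frac{1-2w}{1-w}.$$
Assumption 1 holds with $K=2$ and $\kappa=1/2$, and $\beta_{t,r}=-a$ with $a=w/(1-w)$.

If $m=1$, both paths are constant. Otherwise $m\le m_V$, and the variation of each path is at most
$$3ms\rho\le3\sqrt{c_0}\,s\,m_V^{3/2}\sqrt{\ell/N}=3\sqrt{c_0}\,V\le V .$$
Every realization of the sets therefore gives a stream in $\mathcal P_2$. Let $\bar P$ be their mixture.

*The divergence.* Let $\Lambda_S$ be the density of $\mathcal N(0,I+B_S)$ with respect to $\mathcal N(0,I)$, and let $H=|S\cap S'|$. Gaussian integration gives
$$E_0(\Lambda_S\Lambda_{S'})=\det(I-B_SB_{S'})^{-1/2}=(1-2\rho^2H)^{-1}\le e^{4\rho^2H}.$$
For independent $S$ and $S'$, the overlap $H$ is Binomial$(s,1/n)$. The blocks are independent, so
$$1+\chi^2(\bar P,P_0)\le\big\{Ee^{8N\rho^2H/m}\big\}^m\le\exp\big(sm\,e^{8c_0\ell}/n\big)\le\exp\big(4s^2m\,p^{16c_0-1}\big),$$
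where we used $\ell\le2\log p$. Since $s^2m\le Ns\le p^{1/(1+\nu)}$, the last exponent is at most $4p^{-\nu/\{2(1+\nu)\}}$, which tends to zero. ∎

**Proof of Theorem 3.** For the upper bound in (a), apply (10) and Proposition 1(b) with $s+1$ in place of $s$. If $V\ell>Ns$, then $\varepsilon_N=1$ and (10) suffices by itself.

For the lower bound, every estimator satisfies
$$E_{P_0}|\tilde\beta|+E_{\bar P}|\tilde\beta+a|\ge a\{1-\mathrm{TV}(\bar P,P_0)\}.$$
Lemma 6 thus gives a lower bound of order $\min\{1,L/N\}$. Next compare $P_0$ with the stream having $\Sigma_t=I$, unit error variance and $\beta_t=-e_r/\sqrt N$. Their Kullback–Leibler divergence is $1/2$, so Pinsker's inequality bounds their total variation distance by $1/2$. The same two-point inequality gives a lower bound of order $N^{-1/2}$. This proves (a).

For (b), put $Z=\tilde\beta/\tilde\tau$ and $Z'=(\tilde\beta+a)/\tilde\tau$. By hypothesis, $Z\Rightarrow\mathcal N(0,1)$ under $P_0$. By uniformity, $Z'\Rightarrow\mathcal N(0,1)$ under $\bar P$, and hence also under $P_0$ by Lemma 6.

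The variable $\Phi(Z')-\Phi(Z)$ is nonnegative, and its $P_0$-expectation tends to zero. Since $Z$ and $Z'$ are tight, $a/\tilde\tau=Z'-Z\to0$ in $P_0$-probability. Finally $\liminf\sqrt N\,a>0$, so $\sqrt N\tilde\tau\to\infty$ in $P_0$-probability. ∎
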